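# Exponential Lower Bounds for Relaxed Locally Decodable Codes: A Dichotomy for Truth Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A Relaxed Locally Decodable Code (RLDC) has a decoder that recovers any message bit from a few symbols of a corrupted codeword, and that may abort. Block, Blocki, Cheng, Grigorescu, Li, Zheng, and Zhu proved that binary 2-query RLDCs with perfect completeness have exponential length, by inspecting the truth tables available to the decoder.

We determine which truth tables force exponential length. Fix a finite constraint language $\Gamma$ over a finite alphabet, containing equality and the constants. We consider perfectly complete decoders, with constant query complexity, radius and soundness, that output each bit value exactly when a conjunction of $\Gamma$-constraints holds. Such codes require exponential length if and only if $\Gamma$ has a majority polymorphism. More generally, for each $k\ge2$, they are all $k$-query LDCs if and only if $\Gamma$ has a near-unanimity polymorphism of arity $k+1$.

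Over the binary alphabet, they are all constant-query LDCs if and only if $\Gamma$ cannot express linear equations. We show that this last criterion fails over three symbols.

## 1 Introduction

A Locally Decodable Code (LDC) [KT00] allows each bit of a message $\mathbf x\in\{0,1\}^n$ to be recovered from a few symbols of a corrupted codeword of length $m$. With two queries and a constant alphabet, $m$ must be exponential in $n$ [KdW04]. Three queries allow subexponential length [Efr12, BPP26], but polynomial length is not known for any constant number of queries.

Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan [BGH+06] obtained polynomial length by allowing the decoder to output a failure symbol $\bot$ on corrupted words.

**Definition 1.** A code $C\colon\{0,1\}^n\to\Sigma^m$ is a *$(q,\delta,\alpha)$-RLDC* if it has a decoder of the following kind. On input $i\in[n]$ and received word $\mathbf y$, the decoder samples a set $S$ of at most $q$ coordinates and a truth table $g\colon\Sigma^S\to\{0,1,\bot\}$, independently of $\mathbf y$, and outputs $g(\mathbf y_S)$. For all $\mathbf x$ and $i$:

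1. (Perfect completeness.) If $\mathbf y=C(\mathbf x)$, the output is $x_i$ with probability 1.
2. (Relaxed decoding.) If $\mathbf y$ is within distance $\delta m$ of $C(\mathbf x)$, the output lies in $\{x_i,\bot\}$ with probability at least $\alpha$.

An adaptive decoder fits this definition with a larger constant $q$: let $S$ contain every coordinate in its decision tree.

Block et al. [BBC+26] showed that binary 2-query RLDCs with constant $\alpha>1/2$ have exponential length, even if the decoder is adaptive. Their proof examines where $0$, $1$ and $\bot$ can appear in the truth table. This suggests leaving the number of queries free and restricting the tables instead. *Which truth tables force exponential length, and for which is an RLDC necessarily an LDC?*

We describe tables in the language of constraint satisfaction. Throughout, a *language* $\Gamma$ is a finite set of relations over a finite alphabet $\Sigma\supseteq\{0,1\}$ that contains equality and every singleton $\{a\}$.

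**Definition 2.** An RLDC is a *$\Gamma$-RLDC* if, for every table $g$ used by its decoder, each of $g^{-1}(0)$ and $g^{-1}(1)$ is defined by a conjunction of constraints from $\Gamma$.

In a *family* of RLDCs, $n$ is unbounded and $q,\delta,\alpha$ are positive constants. Likewise, a family of LDCs has constant radius and constant advantage over guessing. Repeating a decoder and requiring a unanimous answer respects Definition 2, so all our constructions can be given $\alpha=2/3$.

### 1.1 Our Results

A *polymorphism* of $\Gamma$ is an operation on $\Sigma$ that, applied coordinatewise, preserves every relation of $\Gamma$. An operation of arity at least 3 is a *near-unanimity* (NU) operation if it returns $a$ whenever all but at most one of its arguments equal $a$. A ternary NU operation is called a *majority* operation.

**Theorem 1.** *Let $\Gamma$ be a language over $\Sigma$.*

1. *If $\Gamma$ has a majority polymorphism, then every $(q,\delta,\alpha)$ $\Gamma$-RLDC with $\delta,\alpha>0$ has length $2^{\Omega_{q,\delta,\alpha,|\Sigma|}(n)}$.*
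2. *Otherwise, there is a family of $\Gamma$-RLDCs of length $2^{2^{O((\log\log n)^3)}}\le 2^{n^{o(1)}}$.*

The bound of [BBC+26] is a special case, though we obtain a worse constant in the exponent. Indeed, a binary decision tree of depth two outputs $b$ exactly when it avoids all leaves not labelled $b$. This condition is a 2-CNF, and majority preserves 2-CNFs.

Part 1 also covers 2-CNF tables on any constant number of queries. Over larger alphabets it covers, for example, conjunctions of permutation constraints, and conjunctions of clauses $(y_u\ge a)\vee(y_v\le b)$.

The lower bound comes from an exact criterion for an RLDC to be an LDC.

**Theorem 2.** *Let $\Gamma$ be a language and $k\ge2$. Every family of $\Gamma$-RLDCs is a family of $k$-query LDCs if and only if $\Gamma$ has an NU polymorphism of arity $k+1$.*

Here the code is unchanged, all message bits are decoded, and $k$ does not depend on the query complexity of the relaxed decoder.

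Over the binary alphabet we also settle the case where any constant number of queries is allowed. A Boolean language is *bijunctive*, *Horn* or *dual Horn* if it is preserved by majority, $\wedge$ or $\vee$, respectively. The remaining Boolean languages are those that can express linear equations.

**Theorem 3.** *Let $\Gamma$ be a language over $\{0,1\}$. If $\Gamma$ is bijunctive, Horn or dual Horn, then every family of $\Gamma$-RLDCs is a family of $O(1)$-query LDCs. Otherwise, there is a family of $\Gamma$-RLDCs of polynomial length, and there is a family of $\Gamma$-RLDCs that are not $O(1)$-query LDCs.*

Over general alphabets, the languages that cannot simulate linear equations are those of *bounded width* [BK14]. One might expect Theorem 3 to extend along this line, but it does not.

**Theorem 4.** *There are a language $\Gamma$ over $\{0,1,2\}$ of bounded width and a family of $\Gamma$-RLDCs that are not $O(1)$-query LDCs.*

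### 1.2 Technical Overview

**Propagating fixed symbols.** The conditions under which the decoder for bit $i$ outputs $b$ form a weighted system of constraints. Call a coordinate heavy if it is queried much more often than average, and light otherwise. If $x_i\ne b$, then no assignment to the heavy coordinates makes the light part of $C(\mathbf x)$ nearly satisfy this system.

One constraint need not reveal the contradiction, since it may pass through many heavy coordinates. We therefore keep a list of possible symbols at each coordinate, and delete a symbol when a noticeable fraction of the incident constraints exclude it. Within constantly many rounds, some round changes very little. Either many lists are then empty, or the lists are consistent with almost all constraints.

**Rounding and sampling.** In the second case, the polymorphism lets us round the lists to a word that fools the decoder. For NU operations this uses perfect completeness: every symbol in a list extends to an exact solution. So many lists are empty.

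The deletions that empty a list can be reproduced on a random tree of constant size, whose distribution does not depend on $\mathbf x$. Its light leaves certify that $x_i\ne b$. With an NU operation of arity $k+1$, some $k$ of these leaves already do so.

**The converse.** A language with no NU polymorphism of arity $r$ simulates either $r$-ary disjunctions or linear equations. Disjunctions can implement any smooth zero-error $r$-query decoder, and equations can implement low-degree tests. Our separating examples are built from evaluations of multilinear forms.

### 1.3 Open Questions

**Larger alphabets.** Which languages over a general alphabet force $O(1)$-query local decodability? We show that an NU or semilattice polymorphism suffices, and that bounded width does not.

**Soundness and completeness.** Our reduction loses a factor exponential in $1/\alpha$, up to logarithms, and it requires perfect completeness. We do not know whether the first is necessary, or how far the second can be relaxed.

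### 1.4 Other Related Work

**From RLDCs to LDCs.** Grigorescu, Kumar, Manohar, and Mon [GKMM25] showed that binary linear RLDCs with $1-\alpha<2^{-\lfloor q/2\rfloor}$ are $q$-query LDCs. They also constructed RLDCs that are not constant-query LDCs. Cheng, Li, and Mao [CLM26] removed linearity when $1-\alpha<|\Sigma|^{-q}$. We use the heavy/light partition of these works and, as in [CLM26], certificates that depend on the codeword. Their decoders extract a certificate from a single query set. Ours combines many overlapping query sets, which lets it handle every $\alpha>0$.

Some restriction on the decoder is needed. Gur, Minzer, Weissenberg, and Zheng [GMWZ25] constructed 3-query RLDCs over a constant alphabet that are shorter than any 3-query LDC.

**Constraint satisfaction.** Theorem 3 parallels Schaefer's dichotomy [Sch78]. Thresholded propagation is familiar from robust algorithms for Horn-like problems [Zwi98, DK13]. Our rounding lemma adapts the splitting and merging of variables used in absorption theory [BKW12, Koz16, Zhu20]. Polymorphisms have also been used to classify the testability of satisfying assignments [CVY16].

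## 2 Preliminaries

A code is a *$(k,\delta,1/2+\varepsilon)$-LDC* if a possibly adaptive $k$-query decoder outputs $x_i$ with probability at least $1/2+\varepsilon$ on every word within distance $\delta m$ of $C(\mathbf x)$.

**Definition 3.** A code is *$(k,\kappa,\varepsilon)$-certifiable* if for each $i$ there is a random set $Q\subseteq[m]$ of size at most $k$ such that:

- $\Pr[j\in Q]\le\kappa/m$ for every $j$;
- for every $\mathbf x$, with probability at least $\varepsilon$, all $\mathbf x'$ with $C(\mathbf x')_Q=C(\mathbf x)_Q$ have $x'_i=x_i$.

Such a code is a $(k,\varepsilon/(4\kappa),1/2+\varepsilon/4)$-LDC. The decoder reads $Q$, outputs the bit if it is determined, and guesses otherwise. It succeeds with probability at least $1/2+\varepsilon/2$ on a codeword, and meets an error with probability at most $\varepsilon/4$.

**Fact 1** ([KdW04]). *A $(2,\delta,1/2+\varepsilon)$-LDC over $\Sigma$ has length $2^{\Omega_{\delta,\varepsilon,|\Sigma|}(n)}$.*

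**Fact 2.** *There are binary $(3,O(1),1)$-certifiable codes of length $2^{2^{O((\log\log n)^3)}}$.*

Ball, Podolskii, and Prior [BPP26, Theorem 29] give binary linear 3-query LDCs of this length. In any such code, each $x_i$ is the parity of each of $\Omega(m)$ disjoint sets of at most three coordinates [KT00, GKST06]. For length $2^{n^{o(1)}}$, the codes of [Efr12] suffice.

A *pp-formula* over $\Gamma$ is an existentially quantified conjunction of $\Gamma$-constraints.

**Fact 3** ([Gei68]). *A nonempty relation is defined by a pp-formula over $\Gamma$ if and only if all polymorphisms of $\Gamma$ preserve it.*

**Fact 4** ([BP75]). *Let $R$ be preserved by an NU operation of arity $k+1$. If $\mathbf y\notin R$, then there are at most $k$ coordinates on which $\mathbf y$ agrees with no member of $R$.*

Fix an NU operation $f$ and a set $P$ closed under $f$. A subset $B\subseteq P$ *absorbs* $P$ if $f$ takes a value in $B$ whenever all its arguments lie in $P$ and at most one lies outside $B$. Singletons absorb, and so do intersections of absorbing sets.

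**Fact 5** ([BKW12, Theorem 6]; see [Koz16, Proposition 4.4]). *Let the finite set $B$ and the relations $R\subseteq R'\subseteq B^N$ be closed under $f$. Suppose that $R$ absorbs $R'$, that $R$ projects onto $B$ in each coordinate, and that $R'$ contains all constant tuples. Then $R$ contains a constant tuple.*

**Definition 4.** Let $\Delta$ be a finite set of relations over an alphabet $\Lambda$. We say $\Gamma$ *simulates* $\Delta$ if there are maps $\mathsf{enc}\colon\Lambda\to\Sigma^\ell$ and $\mathsf{dec}\colon\Sigma^\ell\to\Lambda$, with $\mathsf{dec}\circ\mathsf{enc}$ the identity, and for each $R\in\Delta$ a pp-formula $\varphi_R$ over $\Gamma$, such that
$$\mathbf a\in R\ \Rightarrow\ \varphi_R(\mathsf{enc}(\mathbf a)),\qquad \varphi_R(\mathbf s)\ \Rightarrow\ \mathsf{dec}(\mathbf s)\in R.$$

Let $\mathsf{OR}_r=\{0,1\}^r\setminus\{\mathbf 0\}$. For a prime $p$, let $\mathsf{LIN}_p$ consist of the affine equations over $\mathbb F_p$ in at most three variables. By introducing partial sums, a language that simulates $\mathsf{LIN}_p$ simulates equations in any fixed number of variables.

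An *$r$-cube operation* $t$ has its arguments indexed by $\mathbf a\in\mathsf{OR}_r$, and satisfies $t((u_{a_j})_{\mathbf a})=u_0$ for all $j\in[r]$ and $u_0,u_1\in\Sigma$.

**Fact 6.** *Let $r\ge3$. If $\Gamma$ simulates no $\mathsf{LIN}_p$ and has an $r$-cube polymorphism, then it has an NU polymorphism of arity $r$.*

This combines standard results. The first hypothesis implies that the polymorphism algebra generates a congruence meet-semidistributive variety [Val09, BKW17]. The second gives an $r$-edge term and hence congruence modularity [BIM+10, Theorem 2.12 and Section 4]. A modular meet-semidistributive lattice is distributive. Finally, a congruence distributive variety with an $r$-edge term has an $r$-ary NU term [BIM+10, Theorem 4.4].

**Fact 7** ([Sch78]). *A Boolean language that is not bijunctive, Horn or dual Horn pp-defines every relation of $\mathsf{LIN}_2$.*

**Fact 8** ([BLR93]). *If a map $\phi$ between finite abelian groups violates $\phi(u+v)=\phi(u)+\phi(v)$ on an $\eta$ fraction of pairs, then it is $O(\eta)$-close to a homomorphism. The implied constant is absolute.*

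## 3 Lower Bounds for $\Gamma$-RLDCs

We first give the reduction to LDCs for semilattice polymorphisms, which include $\wedge$ and $\vee$. Only the rounding step changes for NU polymorphisms, and we treat it in Section 3.2.

### 3.1 Warm-up: Semilattice Polymorphisms

A constraint $c$ has a scope $S_c$ and a relation $R_c\subseteq\Sigma^{S_c}$. Given lists $L_v\subseteq\Sigma$, we say $c$ *supports* $(v,a)$ if some tuple of $R_c\cap\prod_{u\in S_c}L_u$ has entry $a$ at $v$. The lists are *consistent* with $c$ if it supports every $(v,a)$ with $v\in S_c$ and $a\in L_v$.

**Definition 5.** An operation $f$ *permits rounding* if the following holds. Let $\Psi$ be a finite system of constraints preserved by $f$. Let $\mathcal S$ be a nonempty set of solutions closed under $f$, and let $P_v$ be its projection to the variable $v$. If nonempty lists $L_v\subseteq P_v$ are consistent with all constraints, then $\Psi$ has a solution $\mathbf z$ with $z_v\in L_v$ whenever $|L_v|=1$.

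**Claim 1.** *Every semilattice operation $\wedge$ (associative, commutative and idempotent) permits rounding.*

*Proof.* Let $z_v=\bigwedge L_v$. By consistency, $\mathbf z_{S_c}$ is the meet of all tuples in $R_c\cap\prod L_u$, so it lies in $R_c$. ∎

Now fix a $(q,\delta,\alpha)$ $\Gamma$-RLDC $C$, and suppose that a polymorphism $f$ of $\Gamma$ permits rounding. We may assume $q\le m$ and pad every query set to size exactly $q$. Put
$$\sigma=|\Sigma|,\qquad T=\lceil 3q\sigma/\alpha\rceil,\qquad D=\lceil 2T\ln(2q\sigma)\rceil,\qquad K=(qD)^T.$$

Fix $i\in[n]$ and $b\in\{0,1\}$. Let $\mu$ be the distribution of the constraint $(S,g^{-1}(b))$ sampled by the decoder on input $i$. Let $\mathcal S$ be the set of words satisfying every constraint in the support of $\mu$, with projections $P_v$. This set is closed under $f$. By perfect completeness, it contains every codeword whose $i$-th message bit is $b$.

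Let $\pi(v)=\Pr_{c\sim\mu}[v\in S_c]$, so that $\sum_v\pi(v)=q$, and let $\mu_v$ be $\mu$ conditioned on $v\in S_c$. Coordinates with $\pi(v)=0$ play no role and are never modified. Call $v$ *heavy* if $\pi(v)>q/(\delta m)$, and *light* otherwise. At most $\delta m$ coordinates are heavy.

Let $\mathbf y=C(\mathbf x)$ with $x_i\ne b$. Set $L^0_v=P_v$ for heavy $v$, and $L^0_v=P_v\cap\{y_v\}$ for light $v$. Then define
$$L^{t+1}_v=\Big\{a\in\Sigma:\ \Pr_{c\sim\mu_v}\big[c\text{ supports }(v,a)\text{ with respect to }L^t\big]>1-\tfrac1T\Big\}.$$
A supported symbol belongs to its list, so $L^{t+1}_v\subseteq L^t_v$. Let $E_t=\{v:L^t_v=\emptyset\}$.

**Lemma 1.** $\pi(E_T)\ge\alpha/3$.

*Proof.* Let $U_t=\{v:L^{t+1}_v\ne L^t_v\}$. Each list changes at most $\sigma$ times, so $\sum_t\pi(U_t)\le q\sigma$. Fix $t<T$ with $\pi(U_t)\le q\sigma/T\le\alpha/3$.

Call a constraint in the support of $\mu$ *good* if its scope avoids $E_t$ and the lists $L^t$ are consistent with it. If $v\notin U_t$ and $a\in L^t_v$, then $c\sim\mu_v$ fails to support $(v,a)$ with probability less than $1/T$. Hence
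$$\Pr_{c\sim\mu}[c\text{ is not good}]\le\pi(E_t)+\pi(U_t)+\sum_v\pi(v)\frac{\sigma}{T}\le\pi(E_t)+\frac{2\alpha}3.$$

Apply Definition 5 to the good constraints, the variables outside $E_t$, and the restriction of $\mathcal S$ to those variables. Extend the resulting solution $\mathbf z$ by setting $z_v=y_v$ on $E_t$.

A nonempty list at a light coordinate equals $\{y_v\}$. So $\mathbf z$ differs from $\mathbf y$ only at heavy coordinates. By relaxed decoding, $\mathbf z$ violates $c\sim\mu$ with probability at least $\alpha$. Since it satisfies all good constraints, $\pi(E_T)\ge\pi(E_t)\ge\alpha/3$. ∎

The lists depend on all of $\mathbf y$. The next lemma recovers the contradiction from a small sample.

**Lemma 2.** *There is a random set $Q$ of size at most $K$, whose distribution does not depend on $\mathbf x$, such that $\Pr[j\in Q]\le K/(\delta m)$ for every $j$. With probability at least $\alpha/(6q)$, no member of $\mathcal S$ agrees with $\mathbf y$ on $Q$.*

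*Proof.* Define random sequences $W_t(v)$ of $(qD)^t$ coordinates as follows. Let $W_0(v)=(v)$. To form $W_{t+1}(v)$, draw $c_1,\dots,c_D\sim\mu_v$ independently, and concatenate independent samples of $W_t(u)$, one for each $d\in[D]$ and $u\in S_{c_d}$. Draw a root $v\sim\pi/q$, and let $Q$ be the set of light entries of $W_T(v)$.

If $v\sim\pi/q$ and $c\sim\mu_v$, then $c$ has distribution $\mu$. So the expected number of children of the root equal to $j$ is $qD\cdot\pi(j)/q$. Iterating, the expected number of occurrences of $j$ in $W_T(v)$ is $K\pi(j)/q$. For light $j$, this is at most $K/(\delta m)$.

Say that $W_t(v)$ *succeeds* if every $\mathbf s\in\mathcal S$ that agrees with $\mathbf y$ on its light entries has $s_v\in L^t_v$. We show by induction that, for every $v$, it fails with probability at most $1/(2q)$. For $t=0$ it always succeeds.

Let $a\notin L^{t+1}_v$. Each $c_d$ fails to support $(v,a)$ with probability at least $1/T$. Given $c_d$, its $q$ recursive samples all succeed with probability at least $1/2$. If both events occur, then every $\mathbf s$ as above restricts to a tuple of $R_{c_d}\cap\prod L^t_u$, and so $s_v\ne a$. A union bound over $a$ shows that $W_{t+1}(v)$ fails with probability at most
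$$\sigma\Big(1-\frac1{2T}\Big)^D\le\frac1{2q}.$$

By Lemma 1, the root lies in $E_T$ with probability at least $\alpha/(3q)$. It then succeeds with probability at least $1/2$, in which case no member of $\mathcal S$ agrees with $\mathbf y$ on $Q$. ∎

**Proposition 1.** *If a polymorphism of $\Gamma$ permits rounding, then every $(q,\delta,\alpha)$ $\Gamma$-RLDC is $(K,K/\delta,\alpha/(12q))$-certifiable.*

*Proof.* Choose $b$ uniformly and sample $Q$ from Lemma 2. With probability at least $\alpha/(12q)$, we have $b\ne x_i$ and no codeword with $i$-th message bit $b$ agrees with $C(\mathbf x)$ on $Q$. ∎

### 3.2 Near-unanimity Polymorphisms

For NU operations, consistency alone does not give a solution: consider 2-colouring an odd cycle. We need the hypothesis $L_v\subseteq P_v$. The argument follows the method of [BKW12, Koz16].

**Lemma 3.** *Every NU operation permits rounding.*

*Proof.* Use the notation of Definition 5. A *cover* is a nonempty finite system $\Theta$ in which each variable lies over a variable of $\Psi$, and each constraint is a copy of a constraint of $\Psi$ on variables lying over its scope. For a family $B=(B_v)$, let $\Theta[B]$ be the set of solutions in which each variable over $v$ takes a value in $B_v$. Every member of $\mathcal S$ lifts to a member of $\Theta[P]$.

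Suppose each $B_v$ absorbs $P_v$. Then $\Theta[B]$ absorbs $\Theta[P]$. If $w$ lies over $v$, the projection $\mathrm{pr}_w\Theta[P]$ is all of $P_v$, and therefore
$$\mathrm{pr}_w\Theta[B]\text{ absorbs }P_v.\tag{1}$$

Call $B$ *admissible* if each $B_v$ is nonempty and absorbs $P_v$, and $B$ is consistent with all constraints. Let $B_v$ initially be the least absorbing set containing $L_v$. This family is admissible: for a single constraint $c$, the set $\mathrm{pr}_v\,c[B]$ contains $L_v$ and absorbs by (1), so it equals $B_v$. Also, $B_v=L_v$ when $|L_v|=1$. Now replace $B$ by a minimal admissible family contained in it. It suffices to show that $\Psi[B]\neq\emptyset$.

Call a cover *full* if $\mathrm{pr}_w\Theta[B]=B_u$ for every $u$ and every $w$ over $u$. Fix a variable $v$ of $\Psi$. Let $\mathcal C$ be the class of covers obtained from a full cover by identifying variables over $v$, in any pattern, possibly trivially. We claim that every member of $\mathcal C$ is full.

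First, every member of $\mathcal C$ has a solution in $B$. Let $\Theta$ be full, with $N\ge1$ variables over $v$; the case $N=0$ is immediate. Let $R$ be the projection of $\Theta[B]$ to these variables. Let $R'$ be the projection of $\Theta[P]$, intersected with $B_v^N$. Then $R$ absorbs $R'$ and projects onto $B_v$ in each coordinate. Lifting members of $\mathcal S$ shows that $R'$ contains all constant tuples. By Fact 5, some member of $\Theta[B]$ is constant on the variables over $v$. This solution survives any identification among them.

Next, *glue* two disjoint covers by identifying one variable of each, both over the same $u$. The projection at the glued variable is the intersection of the two projections. Gluing full covers gives a full cover. Hence $\mathcal C$ is closed under gluing, since we may glue before making the identifications over $v$.

It follows that, among the sets $\mathrm{pr}_w\Theta[B]$ with $\Theta\in\mathcal C$ and $w$ over $u$, there is a least one, $B'_u$. It is nonempty, and it absorbs $P_u$ by (1).

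A single constraint $c$ is a full cover. Glue to each $u\in S_c$ a member of $\mathcal C$ witnessing $B'_u$. The result lies in $\mathcal C$ and has projection $\mathrm{pr}_u\,c[B']$ at $u$, so this projection contains $B'_u$. Thus $B'$ is admissible. By minimality $B'=B$, which proves the claim.

Finally, take disjoint copies of all constraints of $\Psi$, together with an isolated copy of each variable. This cover is full. Identify all copies of one variable at a time. Each step preserves fullness by the claim, and the last cover is $\Psi$. ∎

**Proposition 2.** *If $\Gamma$ has an NU polymorphism of arity $k+1$, then every $(q,\delta,\alpha)$ $\Gamma$-RLDC is $(k,K/\delta,\alpha/(12qK^k))$-certifiable.*

*Proof.* By Lemma 3, we may sample $b$ and $Q$ as in Proposition 1. Suppose that $C(\mathbf x)_Q\notin\mathrm{pr}_Q\mathcal S$. This projection is preserved by the NU operation, so by Fact 4 at most $k$ coordinates of $Q$ witness the non-membership. A uniformly random subset of $Q$ of size $\min(k,|Q|)$ contains them with probability at least $K^{-k}$. ∎

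This proves the "if" direction of Theorem 2. Taking $k=2$ and applying Fact 1 proves Part 1 of Theorem 1.

## 4 Constructions of $\Gamma$-RLDCs

### 4.1 From Proof Systems to Codes

Following [BGH+06], we attach to a code a proof of proximity for each message bit.

**Definition 6.** A *$\Delta$-proof system* of size $s$ for $C\colon\{0,1\}^n\to\Lambda^m$ gives, for each $(i,b)$, a random check on the $m$ coordinates and $s$ auxiliary variables. Each check is either a $\Delta$-constraint or empty. For constants $\delta,\alpha>0$, we require:

- if $x_i=b$, some extension of $C(\mathbf x)$ satisfies all checks;
- if $x_i\ne b$, every extension of every word within distance $\delta m$ of $C(\mathbf x)$ violates the check with probability at least $\alpha$.

**Lemma 4.** *Suppose $\Gamma$ simulates $\Delta$ and $C$ has a $\Delta$-proof system of size $s$. There is a tail $w(\mathbf x)$ of length $\mathrm{poly}(n,m,s)$ such that, for every $t\ge|w(\mathbf x)|$, the code consisting of $t$ copies of $\mathsf{enc}(C(\mathbf x))$ followed by $w(\mathbf x)$ is an $(O(1),\delta/(4\ell),\alpha/2)$ $\Gamma$-RLDC.*

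*Proof.* The tail contains $\mathbf x$. For each $(i,b)$, it also contains encodings of the auxiliary variables, and values for the quantified variables in the formula of each check. These are chosen to satisfy all the formulas if $b=x_i$, and arbitrarily otherwise. There are only polynomially many distinct checks.

The decoder picks a random copy, and one check for each $b$. It outputs $b$ if the tail symbol for $x_i$ equals $b$ and the quantifier-free part of the corresponding formula holds. If this happens for neither $b$, it outputs $\bot$. These tables satisfy Definition 2, and completeness is perfect.

The length is at most $2t\ell m$. So, within the stated radius, at least half of the copies have at most $\delta m$ errors. For such a copy, applying $\mathsf{dec}$ gives a word within distance $\delta m$ of $C(\mathbf x)$, together with an auxiliary assignment. These violate the check for $1-x_i$ with probability at least $\alpha$, and then its formula is false. ∎

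**Lemma 5.** *Let $r\ge3$. If $\Gamma$ has no NU polymorphism of arity $r$, then it simulates $\mathsf{OR}_r$ or some $\mathsf{LIN}_p$.*

*Proof.* Suppose it simulates no $\mathsf{LIN}_p$. By Fact 6, it has no $r$-cube polymorphism. Define $\mathsf{enc}(b)\in\Sigma^{\Sigma^2}$ by $\mathsf{enc}(b)_{(u_0,u_1)}=u_b$. Let $\mathsf{dec}$ send $\mathsf{enc}(0)$ to $0$ and everything else to $1$.

Let $R$ be the closure of $\mathsf{enc}(\mathsf{OR}_r)$ under all polymorphisms. It is pp-definable by Fact 3. A polymorphism that produced $\mathsf{enc}(\mathbf 0)$ from the generators would be an $r$-cube operation. Hence $\mathsf{enc}(\mathbf 0)\notin R$, and so $\mathsf{dec}(R)\subseteq\mathsf{OR}_r$. ∎

### 4.2 Short Codes

We treat the two outcomes of Lemma 5 in turn.

**Lemma 6.** *Let $C$ be $(r,\kappa,\varepsilon)$-certifiable over $\Lambda$, with all these parameters constant. The binary code with entries $\mathbf 1[C(\mathbf x)_j\ne a]$, for $(j,a)\in[m]\times\Lambda$, has an $\mathsf{OR}_r$-proof system of size $0$.*

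*Proof.* For $(i,b)$, sample $Q$ and a uniform pattern $\mathbf a\in\Lambda^Q$. If no codeword with $i$-th message bit $b$ has this pattern, check $\bigvee_{j\in Q}y_{j,a_j}$, repeating variables if necessary. Otherwise use the empty check. Completeness is immediate.

Let $x_i\ne b$ and $\delta=\varepsilon/(2\kappa|\Lambda|)$. With probability at least $\varepsilon/2$, the set $Q$ certifies $x_i$ and no entry $(j,a)$ with $j\in Q$ is corrupted. The check is then violated when $\mathbf a=C(\mathbf x)_Q$, which has probability at least $|\Lambda|^{-r}$. ∎

Polynomial-length RLDCs go back to [BGH+06]. We need one with linear checks over an arbitrary prime field, so we include a construction. Like that of [GKMM25], it attaches proofs to the lines of a Reed–Muller code.

**Lemma 7.** *For every prime $p$, there is a code of length $\mathrm{poly}(n)$ over $\mathbb F_p$ with a proof system of size $\mathrm{poly}(n)$ whose checks are affine equations in at most five variables.*

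*Proof.* For large $n$, let $e=\lceil\sqrt{\log n}\rceil$, $M=\lceil\log n/\log e\rceil$ and $h=\lfloor\sqrt{eM}\rfloor+1$. Take a field $\mathbb F$ of characteristic $p$ with $10h^2\le|\mathbb F|\le10ph^2$, and let $\mathrm{Tr}$ be its trace to $\mathbb F_p$. Both $|\mathbb F|^M$ and $|\mathbb F|^h$ are at most polynomial in $n$.

Choose distinct points $a_1,\dots,a_n$ in a grid of side $e$ in $\mathbb F^M$. Interpolation gives a polynomial $\hat x$ of total degree less than $h^2$ with $\hat x(a_i)=x_i$. The codeword has entries $\mathrm{Tr}(\lambda\hat x(a))$, for $a\in\mathbb F^M$ and $\lambda\in\mathbb F$.

Put $U(\tau)=(\tau^j)_{0\le j<h}$ and $V(\tau)=(\tau^{hj})_{0\le j<h}$. The polynomials of degree less than $h^2$ are exactly the expressions $U(\tau)^{\mathsf T}GV(\tau)$ with $G\in\mathbb F^{h\times h}$.

For each direction $w\in\mathbb F^M$, there is an auxiliary table $B\colon\mathbb F^h\times\mathbb F^h\to\mathbb F_p$. Its honest value is $\mathrm{Tr}(u^{\mathsf T}Gv)$, where $G$ represents $\hat x(a_i+\tau w)$. With fresh uniform $u',v'$, write
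$$B^*(u,v)=B(u+u',v+v')-B(u+u',v')-B(u',v+v')+B(u',v').$$
Choose $w$ and one of the following checks uniformly, with all its parameters uniform:

1. $B(u+u',v)=B(u,v)+B(u',v)$.
2. $B(u,v+v')=B(u,v)+B(u,v')$.
3. $B(\lambda u,v)=B(u,\lambda v)$, where $\lambda\ne0$.
4. $B^*(\lambda U(0),V(0))=\mathrm{Tr}(\lambda b)$.
5. $B^*(\lambda U(\tau),V(\tau))=y_{a_i+\tau w,\lambda}$, where $\tau\ne0$.

The honest tables pass when $x_i=b$. Now let $x_i\ne b$ and $\delta=1/20$. For at least half of the directions $w$, at most a $1/10$ fraction of the entries of $\mathbf y$ read by check 5 are corrupted. Fix such a $w$. Suppose that all five checks fail with probability at most $\eta$, a sufficiently small absolute constant.

Let $\phi(v)$ be a homomorphism closest to $B(\cdot,v)$. By check 1 and Fact 8, the average distance between them is $O(\eta)$. Distinct homomorphisms differ on at least half of their inputs, so check 2 shows that $\phi$ fails additivity on an $O(\eta)$ fraction of pairs. By Fact 8 again, $B$ is $O(\eta)$-close to a bi-additive map $B'$.

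The map $B'(\lambda u,v)-B'(u,\lambda v)$ is additive in each of its three arguments. If it were nonzero, it would be nonzero on at least $1/8$ of the inputs, contradicting check 3. So $B'$ factors through $\mathbb F^h\otimes_{\mathbb F}\mathbb F^h$, and $B'(u,v)=\mathrm{Tr}(u^{\mathsf T}Gv)$ for some $G$. At every point, $B^*$ equals $B'$ with probability $1-O(\eta)$.

By check 4, the polynomial $U(\tau)^{\mathsf T}GV(\tau)$ takes the value $b$ at $0$. It therefore differs from $\hat x(a_i+\tau w)$ on at least $8/9$ of the nonzero $\tau$. Check 5 then fails with probability at least $4/9-1/10-O(\eta)>\eta$, a contradiction. Thus soundness holds with $\alpha=\eta/10$. ∎

*Proof of Theorem 1, Part 2.* Apply Lemma 5 with $r=3$. If $\Gamma$ simulates $\mathsf{OR}_3$, use Fact 2 and Lemmas 6 and 4. If it simulates some $\mathsf{LIN}_p$, then Lemmas 7 and 4 give polynomial length. ∎

*Remark.* Suppose the least arity of an NU polymorphism of $\Gamma$ is $k+1\ge4$. The same argument with $r=k$, together with Proposition 2, shows that $\Gamma$-RLDCs and $k$-query certifiable codes over constant alphabets achieve the same lengths up to a polynomial.

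### 4.3 Codes That Are Not Locally Decodable

Say that a family of codes *hides from $k$ queries* if there are an index $i$ and a set $Z$ of $o(m)$ coordinates with the following property. For uniform $\mathbf x$, every $k$-query algorithm that avoids $Z$ predicts $x_i$ with probability at most $1/2+o(1)$.

Such codes are not $k$-query LDCs, because an adversary can overwrite $Z$. Hiding is preserved by encoding each symbol separately, by repetition, and by appending a tail of relative length $o(1)$. It is therefore preserved by Lemma 6, and by Lemma 4 when $t$ is large enough.

For $\mathbf x\in\{0,1\}^{[M]^k}$, define a code over $\mathbb F_p$ by
$$C^{\otimes}(\mathbf x)_{u_1,\dots,u_k}=\langle\mathbf x,\,u_1\otimes\dots\otimes u_k\rangle,\qquad u_1,\dots,u_k\in\mathbb F_p^M.$$
For $i=(i_1,\dots,i_k)$, multilinearity gives
$$x_i=\sum_{\boldsymbol\tau\in\{0,1\}^k}(-1)^{k-|\boldsymbol\tau|}\,C^\otimes(\mathbf x)_{u_1+\tau_1e_{i_1},\dots,u_k+\tau_ke_{i_k}},\tag{2}$$
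where $e_1,\dots,e_M$ is the standard basis. If the $u_j$ are uniform, then so is each position in (2).

**Lemma 8.** *For fixed $p$ and $k$, and $M\to\infty$, the code $C^\otimes$ hides from $k$ queries.*

*Proof.* Let $Z$ contain the positions in which some $u_j$ has weight less than $M/4$. These form an $o(1)$ fraction. Take $k$ positions outside $Z$ and a nonzero combination
$$X=\sum_{t=1}^k\lambda_t\,u^t_1\otimes\dots\otimes u^t_k.$$

We claim that $X$ has at least $M/4$ nonzero entries. Suppose not, and let $X_{\mathbf a}\ne0$. For each $t$, choose $c_t$ in the support of $u^t_t$ that is not the $t$-th index of any nonzero entry of $X$. Choose $z_t=e_{a_t}+\beta_te_{c_t}$ orthogonal to $u^t_t$. The decomposition of $X$ gives $\langle X,z_1\otimes\dots\otimes z_k\rangle=0$. By the choice of the $c_t$, the same inner product equals $X_{\mathbf a}$, a contradiction.

Let $\omega$ be a primitive $p$-th root of unity. The claim gives
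$$\big|\mathbb E_{\mathbf x}(-1)^{x_i}\omega^{\langle X,\mathbf x\rangle}\big|\le\cos(\pi/p)^{M/4-1},$$
and the expectation is $0$ for $X=0$. A decision tree of depth $k$ has at most $p^k$ leaves. The indicator of each leaf is an average of unit multiples of such characters. The advantage of the tree is therefore $o(1)$. ∎

*Proof of Theorem 2, "only if".* Suppose $\Gamma$ has no NU polymorphism of arity $k+1$, and apply Lemma 5.

If $\Gamma$ simulates $\mathsf{LIN}_p$, use (2) with $b$ in place of $x_i$. This is a proof system for $C^\otimes$ with $\delta=2^{-k-1}$ and $\alpha=1/2$.

If $\Gamma$ simulates $\mathsf{OR}_{k+1}$, take a prime $p>k$. The entry of $C^\otimes(\mathbf x)$ at $(u_j+\tau e_{i_j})_{j\le k}$ is a polynomial in $\tau$ of degree at most $k$, in which $\tau^k$ has coefficient $x_i$. Reading $\tau=0,\dots,k$ shows that $C^\otimes$ is $(k+1,k+1,1)$-certifiable, so Lemma 6 applies.

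In both cases, Lemmas 4 and 8 give a family of $\Gamma$-RLDCs that hides from $k$ queries. ∎

To hide from every constant number of queries, we let $k$ grow. We arrange the terms of (2) around a cycle, and restore constant soundness by taking the XOR of many cycles. This is the amplification known for XOR games [CSUU08].

**Lemma 9.** *There is a family of binary codes $C^\oplus$ that hides from every constant number of queries and has a proof system with checks of the form $z+z'=y_J+\beta$ over $\mathbb F_2$. Here $z,z'$ are auxiliary variables and $J$ is a uniform coordinate. If $x_i\ne b$, every extension of $C^\oplus(\mathbf x)$ violates the check with probability at least $1/4$.*

*Proof.* Let $k\to\infty$, and put $d=2^k$, $N=d^2$ and $M=2N$. A position of $C^\oplus$ is an $N$-tuple of positions of the binary code $C^\otimes$. Its entry is the sum of their entries.

Fix $i$. Let $Z$ contain the positions for which, on some axis $t$, the $N$ vectors span a space containing $e_{i_t}$. Their fraction is at most $k2^{N-M}=o(1)$. Given $k$ positions outside $Z$, choose $z_t$ orthogonal to all axis-$t$ vectors of the $t$-th position, with $\langle z_t,e_{i_t}\rangle=1$. Adding $z_1\otimes\dots\otimes z_k$ to $\mathbf x$ flips $x_i$ and preserves all $k$ entries. So $x_i$ is unbiased at every leaf of a depth-$k$ decision tree avoiding $Z$.

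For the proof system, let $\rho$ consist of $N$ independent random instances of (2). Write the positions of the $\nu$-th instance as $j^\nu_0,\dots,j^\nu_{d-1}$, and associate $j^\nu_s$ with the edge $\{s,s+1\}$ of the cycle $\mathbb Z_d$. For each $\rho$ and each $\mathbf a\in\{0,\dots,d-1\}^N$, there is an auxiliary variable with honest value
$$z^*_{\rho,\mathbf a}=\sum_{\nu}\sum_{s<a_\nu}C^\otimes(\mathbf x)_{j^\nu_s}.$$

Choose $\rho$ and $\mathbf a$ uniformly. Obtain $\mathbf a'$ by moving each coordinate independently by $\pm1$ modulo $d$. The edges crossed specify a uniform position $J$ of $C^\oplus$. Let $w$ count the coordinates that cross $\{d-1,0\}$. By (2),
$$z^*_{\rho,\mathbf a}+z^*_{\rho,\mathbf a'}=C^\oplus(\mathbf x)_J+wx_i.$$
We check $z_{\rho,\mathbf a}+z_{\rho,\mathbf a'}=y_J+wb$. Completeness follows.

Let $x_i\ne b$ and $\mathbf y=C^\oplus(\mathbf x)$, and put $\psi_\rho=(-1)^{z_\rho+z^*_\rho}$. The check passes exactly when $\psi_\rho(\mathbf a)\psi_\rho(\mathbf a')(-1)^w=1$. For fixed $\rho$, this sign has expectation $d^{-N}\psi_\rho^{\mathsf T}A^{\otimes N}\psi_\rho$, where $A$ is the random-walk matrix of the cycle with the edge $\{d-1,0\}$ negated.

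The eigenvalues of $A$ are $\cos((2l+1)\pi/d)$ for $0\le l<d$. Since $d$ is even, the expectation is at most
$$\cos(\pi/d)^{d^2}\le \exp(-\pi^2/2)<1/2.$$
So the check fails with probability at least $1/4$. As $J$ is uniform, Definition 6 holds with $\delta=\alpha=1/8$. ∎

*Proof of Theorem 3.* The bijunctive case is Proposition 2. The Horn and dual Horn cases follow from Claim 1 and Proposition 1. Every other Boolean language simulates $\mathsf{LIN}_2$ by Fact 7. For these, apply Lemma 4 to the codes of Lemmas 7 and 9. ∎

*Proof of Theorem 4.* Let $\Gamma$ consist of equality, the singletons, and the two relations
$$R_\beta=\{(y,z,z')\in\{0,2\}\times\{0,1\}^2:\ y=2\text{ or }z+z'\equiv\beta \pmod 2\},\qquad\beta\in\mathbb F_2.$$

For $l\ge3$, let $f_l$ be the $l$-ary operation that returns $2$ if some argument is $2$, and otherwise returns the majority, with ties broken by the first argument. On $\{0,1\}$ it commutes with complementation, so it preserves $\Gamma$. Moreover, $f_l(a,\dots,a,a',a,\dots,a)$ does not depend on the position of $a'$.

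If $\Gamma$ simulated $\mathsf{LIN}_p$, then $\mathsf{dec}\circ f_{2p}\circ\mathsf{enc}$ would be a polymorphism of $\mathsf{LIN}_p$ with the same symmetry. It would be a linear form over $\mathbb F_p$ with $2p$ equal coefficients summing to $1$, which is impossible. So $\Gamma$ has bounded width [BK14].

Replace each bit $y_J$ of $C^\oplus$ by two symbols $y_{J,0},y_{J,1}$, where $y_{J,\gamma}=0$ if $y_J=\gamma$ and $y_{J,\gamma}=2$ otherwise. Replace the check $z+z'=y_J+\beta$ by $R_{\gamma+\beta}(y_{J,\gamma},z,z')$, for a uniform bit $\gamma$. Completeness is preserved.

For soundness, read any auxiliary symbol $2$ as $0$ in the original check. On an uncorrupted codeword, the new check fails whenever the original one does and $\gamma=y_J$. This has probability at least $1/8$. Since $(J,\gamma)$ is uniform, we have a $\Gamma$-proof system with $\delta=\alpha=1/16$. Lemma 4 with the identity simulation now gives a family of $\Gamma$-RLDCs that hides from every constant number of queries. ∎

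## References

- [BBC+26] A. Block, J. Blocki, K. Cheng, E. Grigorescu, X. Li, Y. Zheng, M. Zhu. Exponential lower bounds for 2-query relaxed locally decodable codes. arXiv:2602.20278.
- [BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- [BIM+10] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. AMS*, 2010.
- [BK14] L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM*, 2014.
- [BKW12] L. Barto, M. Kozik, R. Willard. Near unanimity constraints have bounded pathwidth duality. LICS 2012.
- [BKW17] L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups* 7, 2017.
- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
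- [BP75] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 1975.
- [BPP26] M. Ball, V. Podolskii, M. Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483.
- [CLM26] K. Cheng, X. Li, S. Mao. When relaxation does not help: RLDCs with small soundness yield LDCs. arXiv:2603.03717.
- [CSUU08] R. Cleve, W. Slofstra, F. Unger, S. Upadhyay. Perfect parallel repetition theorem for quantum XOR proof systems. *Comput. Complexity*, 2008.
- [CVY16] H. Chen, M. Valeriote, Y. Yoshida. Testing assignments to constraint satisfaction problems. arXiv:1608.03017.
- [DK13] V. Dalmau, A. Krokhin. Robust satisfiability for CSPs: hardness and algorithmic results. *ACM Trans. Comput. Theory*, 2013.
- [Efr12] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.
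- [Gei68] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 1968.
- [GKMM25] E. Grigorescu, V. Kumar, P. Manohar, G. Mon. Relaxed vs. full local decodability with few queries: equivalence and separations for linear codes. arXiv:2511.02633.
- [GKST06] O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity*, 2006.
- [GMWZ25] T. Gur, D. Minzer, G. Weissenberg, K. Z. Zheng. 3-query RLDCs are strictly stronger than 3-query LDCs. arXiv:2512.12960.
- [KdW04] I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
- [Koz16] M. Kozik. Weak consistency notions for all the CSPs of bounded width. arXiv:1605.00565.
- [KT00] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.
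- [Sch78] T. Schaefer. The complexity of satisfiability problems. STOC 1978.
- [Val09] M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.*, 2009.
- [Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM*, 2020.
- [Zwi98] U. Zwick. Finding almost-satisfying assignments. STOC 1998.
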